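# SHARP RETENTION RATES FOR LATENT WORLD MODELS TRAINED ON CLOSED-LOOP DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auxiliary target such as a contact force can make a latent world model retain the state of an object. The multi-step retention theorem of ConTent (Anonymous, 2026) guarantees this when the recorded actions are independent of the state. Yet an expert watches the object, and the predictor can then *read the object off the actions* instead of the latent. We remove the open-loop assumption and determine the price of doing so. The retention theorem holds for every behaviour policy with one extra factor, the squared overlap of the action laws, and this factor is optimal. When the one-step loss is $\varepsilon$, the decoding error is at most $\varepsilon^{\theta-o(1)}$, where $\theta$ is explicit in the observability rate, the exploration noise and the Lipschitz constant $L$ of the predictor. A matching construction shows that *the exponent $\theta$ is optimal* for all values of these parameters. For contact forces and Gaussian exploration, feedback leaves the exponent unchanged exactly when the largest divergence between two action laws is at most $2\log L$. Beyond this threshold, an action head restores the open-loop exponent.

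## 1 INTRODUCTION

A latent world model can plan the motion of an object only if its latent keeps that object. Joint-embedding predictive architectures have no reconstruction loss, and their regularisers constrain only the law of the latent (Balestriero & LeCun, 2025; Maes et al., 2026). Anonymous (2026) show that such a model may discard the object, and propose ConTent, which predicts contact forces during training. Their Theorem 1 bounds the error of decoding the object by the error of predicting future targets. It assumes open-loop actions, which they note excludes the expert rollouts that form 83.2% of their data. For such rollouts their Remark 1 bounds only the error of a decoder that is also given the future actions.

The obstacle is a known form of confounding. Rezende et al. (2020) show that a partial model can be causally incorrect when the policy uses information the model lacks. Existing recovery guarantees rely on more structure. Klindt et al. (2026) identify Gaussian latents without actions, and Zhang et al. (2026) treat state-dependent policies, with error bounds, in linear Gaussian worlds. Tian et al. (2022) recover the state of a linear system by predicting costs. Liu et al. (2026) allow nonlinear stochastic dynamics at an exact optimum of a likelihood and entropy objective. These results identify the state more rigidly than we do, but none gives a rate for nonlinear dynamics with a sparse, discontinuous target.

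Our study treats retention as a problem of hypothesis testing. A model that has discarded the object can recover it in two ways before the next contact. It can infer the object from the actions, or it can amplify a tiny latent perturbation, as in the compounding of errors through Lipschitz models (Asadi et al., 2018; Gelada et al., 2019). We bound both at once. The upper bound combines the two-copy argument of Anonymous (2026) with the classical change of measure to a law between two hypotheses (Blahut, 1974; see Hayashi, 2009, for adaptive tests). The lower bound runs a sequential test inside the latent. As in Lalitha & Javidi (2020), that test is allowed to take long only with exponentially small probability.

We make three contributions. (i) We extend both parts of the multi-step retention theorem to every behaviour policy, with an optimal factor (Theorem 1). (ii) We determine the optimal exponent of retention in the one-step losses (Theorems 2 and 3) and evaluate it for contact forces (Corollary 1). This is our main result. (iii) We show that an action head removes the effect of feedback from the exponent (Theorem 4).

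## 2 PRELIMINARIES

The world state $x$ lies in a Borel set $\mathcal X\subseteq\mathbb R^n$ and splits into the object $x_\Delta$ and the remaining coordinates $x_{\setminus\Delta}$. The action is $a\in\mathbb R^d$, and a transition carries the auxiliary target $\tau=\mathsf{aux}(x,a)$. All maps are measurable, and states, targets and latents are square integrable. We fix $p\in(2,\infty]$ and $B$ with $\|x_\Delta\|_{L^p}\le B$, and put $\kappa:=1-2/p$. Anonymous (2026) use $p=4$, and a bounded object has $\kappa=1$.

The learner has an encoder $h:\mathcal X\to\mathcal Z\subseteq\mathbb R^m$, a predictor $\mathsf{pred}:\mathcal Z\times\mathbb R^d\to\mathcal Z$ and a head $\mathsf{aux}_\psi$. Write $z=h(x)$ and $\mathcal V(f\mid\zeta):=\mathbb E\|f-\mathbb E[f\mid\zeta]\|^2$. The decoding errors are $\mathsf{err}_\Delta:=\mathcal V(x_\Delta\mid z)$ and $\mathsf{err}_{\setminus\Delta}:=\mathcal V(x_{\setminus\Delta}\mid z)$. With $x'$ the next state, the one-step losses are

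$$\varepsilon_{\rm p}:=\mathbb E\|h(x')-\mathsf{pred}(z,a)\|^2,\qquad \varepsilon_{\rm aux}:=\mathbb E\|\tau-\mathsf{aux}_\psi(z,a)\|^2,\qquad \varepsilon:=\varepsilon_{\rm p}+\varepsilon_{\rm aux}+\mathsf{err}_{\setminus\Delta}.$$

We call the learner *Lipschitz* if, for every action, the predictor and the head are Lipschitz in the latent with constants $L>1$ and $L_\psi$. We then put $\ell:=2\log L$. No regularity is required of the encoder, the dynamics or the target.

## 3 ANALYSIS

The proofs are deferred to Appendices A and B. We write $\pi_k(\cdot\mid x,a_{<k})$ for the law of $a_k$ given $x_0=x$ and the earlier actions, so the behaviour policy may have memory.

> **Assumption 1: The world**
>
> (i) **Stationarity.** The law of $(x_t,a_t)$ does not depend on $t$.
>
> (ii) **Deterministic dynamics.** $x_{t+1}=F(x_t,a_t)$.
>
> (iii) **Exploration.** There are $0\le u\le v<\infty$ and a measurable set $\mathcal P\subseteq\mathcal X^2$ that contains every pair of states in at least one order. For $(x,\tilde x)\in\mathcal P$ there are probability kernels $R_k=R_k(\cdot\mid x,\tilde x,a_{<k})$ such that, for all $k$ and $a_{<k}$,
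> $$\mathrm{KL}\big(R_k\,\|\,\pi_k(\cdot\mid x,a_{<k})\big)\le u,\qquad \mathrm{KL}\big(R_k\,\|\,\pi_k(\cdot\mid\tilde x,a_{<k})\big)\le v .$$

Items (i) and (ii) are taken from Anonymous (2026). Item (iii) says that some action law is plausible from both states, and their open-loop assumption is the case $u=v=0$.

The main example is *Gaussian exploration*, $a_t=\bar a_t+\sigma\xi_t$. Here the intended action $\bar a_t$ is chosen arbitrarily in a fixed set of diameter $\sigma\sqrt{2D}$, and $\xi_t$ is fresh standard normal noise. Thus $D>0$ bounds the divergence between two action laws. Item (iii) then holds with

$$(u,v)=\big(Ds^2,\;D(1-s)^2\big)\qquad\text{for every } s\in[0,\tfrac12]. \tag{1}$$

**Segments and observability.** Fix a horizon $N$, which is $T-t+1$ in the notation of Anonymous (2026). A *segment* is an initial state $x$ with actions $\mathbf a=a_{0:N-1}$, and it determines the stacked targets $\boldsymbol\tau(x,\mathbf a)$. The multi-step loss and the observability residual are

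$$\mathcal L^{*(N)}:=\mathcal V(\boldsymbol\tau\mid z_0,\mathbf a),\qquad \mathsf{risk}^{(N)}:=\mathcal V(x_{\Delta,0}\mid x_{\setminus\Delta,0:N-1},\mathbf a,\boldsymbol\tau).$$

> **Definition 1: Observability**
>
> Let $\alpha>0$ and $\beta,\delta\ge0$. The world is *$(\alpha,\beta,\delta)$-observable* at horizon $N$ if there is a set $\mathcal S$ of segments with $\mathbb P((x_0,\mathbf a)\notin\mathcal S)\le\delta$ such that
> $$\alpha\|x_\Delta-\tilde x_\Delta\|\le\|\boldsymbol\tau(x,\mathbf a)-\boldsymbol\tau(\tilde x,\mathbf a)\|+\beta\|x_{\setminus\Delta}-\tilde x_{\setminus\Delta}\| \tag{2}$$
> whenever both $(x,\mathbf a)$ and $(\tilde x,\mathbf a)$ lie in $\mathcal S$. It is *strongly* observable if Equation (2) holds whenever at least one of them does. Either property holds *at rate* $c>0$ if it holds for every $N$ with $\delta_N=O(e^{-cN})$ and $1/\alpha_N+\beta_N\le e^{o(N)}$.

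Plain observability is the hypothesis of Anonymous (2026, Theorem 1(ii)). Contact forces give the strong form (Corollary 1).

**Retention under any policy.** A *confused pair* $(x,\tilde x)$ consists of two conditionally independent draws of $x_0$ given $z_0$. Let $\Pi_x$ be the law of $\mathbf a$ given $x_0=x$, and let $\mathrm{BC}(P,Q):=\int\sqrt{dP\,dQ}$ be the Bhattacharyya coefficient. The *overlap* $b$ is the essential infimum of $\mathrm{BC}(\Pi_x,\Pi_{\tilde x})$ over confused pairs.

> **Theorem 1: Multi-step retention in closed loop**
>
> Assume Assumption 1(i)–(ii). For every policy, encoder and horizon:
>
> (i) if $\varepsilon=0$ for some measurable predictor and head, then $b^2\,\mathsf{err}_\Delta\le\mathsf{risk}^{(N)}$;
>
> (ii) if the world is $(\alpha,\beta,\delta)$-observable, then
> $$b^2\,\mathsf{err}_\Delta\le\frac1{\alpha^2}\Big(\sqrt{\mathcal L^{*(N)}}+\beta\sqrt{\mathsf{err}_{\setminus\Delta}}\Big)^2+2B^2(2\delta)^\kappa. \tag{3}$$
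>
> For no $b\in(0,1]$ can the factor $b^2$ be increased in either part.

Open-loop actions have $b=1$. With $p=4$ and $(y_1+y_2)^2\le2y_1^2+2y_2^2$, Theorem 1 therefore contains both parts of the theorem of Anonymous (2026).

**Retention from the one-step losses.** Training minimises one-step losses, not $\mathcal L^{*(N)}$. Passing from the former to the latter costs a factor of order $e^{\ell N}$, and $b^{-2}$ can grow exponentially as well. Using Theorem 1 would multiply the cost of amplification by the cost of feedback. The next theorem charges the one-step losses only the larger of the two rates $\ell$ and $v$.

> **Theorem 2: The retention rate**
>
> Assume Assumption 1 and let the learner be Lipschitz. Put $w:=v$ under plain observability and $w:=u$ under strong observability.
>
> (i) If the world is $(\alpha,\beta,\delta)$-observable at horizon $N$, then with $\Lambda_N:=18(1+v)N^{5/6}$,
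> $$\mathsf{err}_\Delta\le\frac{16N}{\alpha^2}\,e^{\max\{v,\ell\}N+\Lambda_N}\big(\varepsilon_{\rm aux}+N^2L_\psi^2\varepsilon_{\rm p}\big)+\frac{4\beta^2}{\alpha^2}\mathsf{err}_{\setminus\Delta}+4B^2\big(2e^{wN+\Lambda_N}\delta\big)^\kappa. \tag{4}$$
>
> (ii) If it is observable at rate $c$, then $\mathsf{err}_\Delta\le\varepsilon^{\theta(u,v)-o(1)}$ as $\varepsilon\to0$, where
> $$\theta(u,v):=\frac{\kappa\,(c-w)_+}{\kappa\,(c-w)_++\max\{v,\ell\}}. \tag{5}$$
> The $o(1)$ depends only on the constants in the hypotheses, and not on the encoder or on any dimension.

The idea is to drive both states of a confused pair with one common action sequence. A prediction error made at step $i$ is then reweighted by about $e^{vi}$ and amplified by at most $e^{\ell(N-i)}$. Feedback acts before the error and amplification after it, so their rates do not add.

Equation (5) is also an improvement in open loop. For $p=4$, optimising the horizon in Anonymous (2026, Lemma 2) gives the exponent $c/(c+2\ell+2\log2)$, whereas ours is $c/(c+2\ell)$. No further improvement is possible, in open or in closed loop.

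> **Theorem 3: The exponent is optimal**
>
> Fix $c>0$, $L>1$, $p\in(2,\infty]$, $\eta\in(0,1)$ and one of the two forms of observability. Let $P,Q$ be action laws that are not mutually singular. Let $\mathcal K$ be the set of finite pairs $(u,v)$ obtained by sorting $\mathrm{KL}(R\|P)$ and $\mathrm{KL}(R\|Q)$ increasingly, as $R$ runs over all laws, and put $\theta^\star:=\sup_{\mathcal K}\theta(u,v)$. There is a single world with the following properties.
>
> (i) Its policy uses only $P$ and $Q$, and Assumption 1 holds with every $(u,v)\in\mathcal K$. It has the chosen form of observability at every horizon, with $\alpha=1$, $\beta=2$, $\delta_N=e^{-cN}$ and $B=2$.
>
> (ii) For every small $\varepsilon>0$ it has a Lipschitz learner with $m=7$, $L_\psi=2$, $\mathsf{err}_{\setminus\Delta}=0$ and $\varepsilon_{\rm p}+\varepsilon_{\rm aux}\le\varepsilon$, for which
> $$\mathsf{err}_\Delta\ge\varepsilon^{\theta^\star+o(1)}.$$
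> The law of its latent is within total variation $\eta$ of $\mathcal N(0,I_7)$.
>
> In particular, Equation (5) is optimal for all $0\le u\le v$.

Under Gaussian exploration the best choice for plain observability is $u=v=D/4$, the Chernoff information of the two most distant action laws. Plain observability at rate $c$ therefore guarantees a positive exponent *if and only if* $c>D/4$ (Appendix A.D). A contact force does better, because the absence of an expected contact is itself informative.

> **Corollary 1: The contact force under Gaussian exploration**
>
> Assume Assumption 1(i)–(ii), Gaussian exploration, a Lipschitz learner and $\|x_\Delta\|\le B$ on $\mathcal X$. Assume also the following.
>
> (i) **Contact force.** One coordinate of $\tau$ is the contact indicator.
>
> (ii) **Observability on contact.** Equation (2) holds, with $1/\alpha_N+\beta_N\le e^{o(N)}$, whenever both segments contain a contact.
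>
> (iii) **Contact rate.** The probability of no contact in $N$ steps is $O(e^{-cN})$.
>
> Then $\mathsf{err}_\Delta\le\varepsilon^{\theta_D-o(1)}$, where
> $$\theta_D=\frac{c-Ds^2}{c-Ds^2+\max\{\ell,\,D(1-s)^2\}},\qquad s=\min\Big\{\frac12,\ \frac cD,\ \big(1-\sqrt{\ell/D}\big)_+\Big\}, \tag{6}$$
> and no larger exponent holds under these hypotheses.

The exponent $\theta_D$ is positive for every $\sigma>0$. It equals the open-loop value $c/(c+\ell)$ exactly when $D\le2\log L$. For $D\ge\max\{2c,4\ell\}$ it equals $c/D$, so it is proportional to the variance of the exploration noise and no longer depends on $L$.

## 4 METHOD

A nearly deterministic expert makes $\theta_D$ small, and by Theorem 3 a better analysis cannot repair this. We therefore change the objective. The idea of modelling the behaviour policy to remove confounding is due to Rezende et al. (2020), who condition their model on a backdoor variable. Here the policy serves only as a further prediction target.

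**Action head and loss.** Suppose that, given the past, $a_t\sim\pi(\cdot\mid x_t)$. Let $H$ be the Hellinger distance, $H^2:=2(1-\mathrm{BC})$. An *action head* is a kernel $\widehat\pi(\cdot\mid z)$ that is $L_\pi$-Lipschitz in $z$ for $H$. Its loss is

$$\varepsilon_{\rm act}:=\mathbb E\,H^2\big(\pi(\cdot\mid x),\widehat\pi(\cdot\mid z)\big).$$

Since $H^2\le\mathrm{KL}$, this is at most the excess negative log-likelihood of the recorded actions.

> **Theorem 4: An action head restores the open-loop rate**
>
> Assume Assumption 1(i)–(ii), $\|x_\Delta\|\le B$, and a Lipschitz learner with an action head. If the world is $(\alpha,\beta,\delta)$-observable at horizon $N$, then
> $$\mathsf{err}_\Delta\le\frac{4N}{\alpha^2}\big(\varepsilon_{\rm aux}+N^2L_\psi^2e^{\ell N}\varepsilon_{\rm p}\big)+16B^2N^2\big(\varepsilon_{\rm act}+N^2L_\pi^2e^{\ell N}\varepsilon_{\rm p}\big)+\frac{2\beta^2}{\alpha^2}\mathsf{err}_{\setminus\Delta}+4B^2\delta. \tag{7}$$
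> At rate $c$ this gives $\mathsf{err}_\Delta\le(\varepsilon+\varepsilon_{\rm act})^{c/(c+\ell)-o(1)}$, and the exponent is optimal.

Theorem 4 needs neither Assumption 1(iii) nor strong observability. For Gaussian laws of covariance $\sigma^2I$, $H$ is at most the distance between the means divided by $2\sigma$. The head is then a regression on the action, and $1/\sigma$ enters the constant polynomially instead of entering the exponent.

## 5 DISCUSSION

This study shows that an auxiliary target retains the object on closed-loop data, and determines the worst-case rate. The actions are a second route by which the object reaches the predictor. For contact forces, this route lowers the exponent only once it is faster than the expansion of the predictor, and an action head removes its effect.

Our statements concern population losses, and we report no experiments. The term $\Lambda_N$ is not optimised, so Equation (4) is sharp in its exponents but not numerically at short horizons. The world of Theorem 3 is a worst case, and its latent is arbitrarily close to Gaussian but not exactly so. Whether gradient descent finds such encoders in physical tasks remains open.

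## A PROOFS

All spaces are standard Borel, so conditional laws exist and densities between kernels have jointly measurable versions.

### A.A THREE FACTS AND A TWO-POINT BOUND

- (F1) $\mathcal V(f\mid\zeta)=\min_\varphi\mathbb E\|f-\varphi(\zeta)\|^2$.
- (F2) If $f,\tilde f$ are conditionally i.i.d. given $\zeta$, then $\mathbb E\|f-\tilde f\|^2=2\mathcal V(f\mid\zeta)$.
- (F3) If, under a measure $\nu$, the marginals of $x$ and $\tilde x$ are at most the law of $x_0$, then $\int_E\|x_\Delta-\tilde x_\Delta\|^2d\nu\le4B^2\nu(E)^\kappa$ for every event $E$. This is Hölder's inequality with $\|x_\Delta-\tilde x_\Delta\|_{L^p(\nu)}\le2B$.

The next lemma is an averaged two-point bound in the tradition of Le Cam (1973).

> **Lemma 1: What the actions can reveal**
>
> For a confused pair,
> $$\mathcal V(x_{\Delta,0}\mid z_0,\mathbf a)\ge\tfrac12\,\mathbb E\big[\|x_\Delta-\tilde x_\Delta\|^2\,\mathrm{BC}(\Pi_x,\Pi_{\tilde x})^2\big].$$

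*Proof.* Condition on $z_0$, let $\nu$ be the conditional law of $x_0$, and put $\bar\Pi:=\int\Pi_x\,\nu(dx)$. Let $f_x$ be the density of the absolutely continuous part of $\Pi_x$ with respect to $\bar\Pi$. The singular part is carried by a $\bar\Pi$-null set, which is also $\Pi_{\tilde x}$-null for $\nu$-almost every $\tilde x$. Hence, for almost every pair, Cauchy–Schwarz gives

$$\mathrm{BC}(\Pi_x,\Pi_{\tilde x})^2=\Big(\int\sqrt{f_xf_{\tilde x}}\,d\bar\Pi\Big)^2\le\int f_xf_{\tilde x}\,d\bar\Pi. \tag{8}$$

For $\bar\Pi$-almost every $\mathbf a$, the measure $f_x(\mathbf a)\,\nu(dx)$ has mass at most one. Applying (F1) and (F2) to its normalisation shows that every decoder $\varphi$ satisfies

$$\int\|x_\Delta-\varphi(\mathbf a)\|^2f_x(\mathbf a)\,\nu(dx)\ge\frac12\iint\|x_\Delta-\tilde x_\Delta\|^2f_x(\mathbf a)f_{\tilde x}(\mathbf a)\,\nu(dx)\nu(d\tilde x).$$

The $\bar\Pi$-integral of the left-hand side is at most the conditional error of $\varphi$. Integrate, apply Equation (8) and average over $z_0$. □

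### A.B PROOF OF THEOREM 1

*Proof.* Lemma 1 and (F2) give $b^2\,\mathsf{err}_\Delta\le\mathcal V(x_{\Delta,0}\mid z_0,\mathbf a)$. We bound the right-hand side along the lines of Anonymous (2026, Appendix A.D).

(i) By stationarity, the predictor, the head and a decoder of $x_{\setminus\Delta}$ are almost surely exact at every step. By induction, each $z_k$, $\tau_k$ and $x_{\setminus\Delta,k}$ with $k<N$ is a function of $(z_0,\mathbf a)$. By (F1), $\mathcal V(x_{\Delta,0}\mid z_0,\mathbf a)\le\mathsf{risk}^{(N)}$.

(ii) Let $\tilde x$ be a conditionally independent copy of $x=x_0$ given $(z_0,\mathbf a)$. Let $E$ be the event that both segments lie in $\mathcal S$, so that $\mathbb P(E^c)\le2\delta$. Equation (2), Minkowski's inequality, (F2) and $\mathcal V(x_{\setminus\Delta,0}\mid z_0,\mathbf a)\le\mathsf{err}_{\setminus\Delta}$ give

$$\alpha\,\|(x_\Delta-\tilde x_\Delta)\mathbf 1_E\|_{L^2}\le\sqrt{2\mathcal L^{*(N)}}+\beta\sqrt{2\,\mathsf{err}_{\setminus\Delta}}.$$

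Using (F3) on $E^c$ and (F2) once more, we obtain

$$\mathcal V(x_{\Delta,0}\mid z_0,\mathbf a)\le\frac1{\alpha^2}\Big(\sqrt{\mathcal L^{*(N)}}+\beta\sqrt{\mathsf{err}_{\setminus\Delta}}\Big)^2+2B^2(2\delta)^\kappa. \tag{9}$$

*Optimality.* Take $N=1$, a constant encoder, $x_{\setminus\Delta}\equiv0$ and a static object $x_\Delta\sim\mathrm{Bernoulli}(q)$. The action is $0$ in state $0$. In state $1$ it is $0$ with probability $b^2$ and $1$ otherwise. The overlap is $b$, and

$$\frac{\mathcal V(x_\Delta\mid a)}{\mathsf{err}_\Delta}=\frac{b^2}{1-q+qb^2}\longrightarrow b^2\qquad(q\to0).$$

With $\tau\equiv0$, part (i) applies and its right-hand side is $\mathcal V(x_\Delta\mid a)$. With $\tau=x_\Delta$, $\alpha=1$ and $\beta=\delta=0$, the same is true of part (ii). □

### A.C PROOF OF THEOREM 2

A superscript $k$ on a law of action sequences denotes the law of the first $k$ actions.

> **Lemma 2: Common actions**
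>
> Under Assumption 1(iii) there is a probability kernel $\mu_{x,\tilde x}$ on action sequences of length $N$ such that, for all $(x,\tilde x)\in\mathcal P$ and all $k\le N$,
> $$\mu^k_{x,\tilde x}\le e^{uk+\Lambda_N}\,\Pi_x^k,\qquad \mu^k_{x,\tilde x}\le e^{vk+\Lambda_N}\,\Pi_{\tilde x}^k.$$

*Proof. Truncation.* Fix the pair, a step and the earlier actions, and write $R,\pi,\tilde\pi$ for the three laws in Assumption 1(iii). Put $X:=\log(dR/d\pi)$ and $\tilde X:=\log(dR/d\tilde\pi)$. Since $y\log(1/y)\le1/e$, their negative parts have $R$-mean at most $1/e$. Hence $\mathbb E_R[X_++\tilde X_+]\le2v+1$.

Let $M:=(4v+2)N^{1/3}$ and $G:=\{X\le M,\ \tilde X\le M\}$. By Markov's inequality, $t:=R(G^c)\le\frac12N^{-1/3}$. The log-sum inequality gives $\int_{G^c}X\,dR\ge t\log t\ge-\sqrt t$. So $R':=R(\cdot\mid G)$ satisfies

$$\mathrm{KL}(R'\|\pi)\le\frac{u+\sqrt t}{1-t}-\log(1-t)\le u+2tu+2\sqrt t+2t\le u+(2v+4)N^{-1/6}.$$

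Moreover, $X':=\log(dR'/d\pi)\le M+1$, and $y\log^2y\le1$ on $[0,1]$. Therefore $\mathbb E_{R'}[X'^2]\le(M+1)^2+1\le4M^2$. The same bounds hold for $\tilde X':=\log(dR'/d\tilde\pi)$, with $v$ in place of $u$.

*Concentration.* Draw the actions successively from the kernels $R'$, and call their joint law $\mathbf R$. The partial sums of the $X'_i$, centred by their conditional means, form a martingale whose variance is at most $4M^2N$. By Doob's maximal inequality, it exceeds $4M\sqrt N$ at some step with probability at most $1/4$. The same holds for the $\tilde X'_i$. Hence there is an event $\mathcal G$ with $\mathbf R(\mathcal G)\ge1/2$ on which, for every $k\le N$,

$$\log\frac{d\mathbf R^k}{d\Pi_x^k}=\sum_{i<k}X'_i\le uk+(18v+12)N^{5/6},\qquad \log\frac{d\mathbf R^k}{d\Pi_{\tilde x}^k}\le vk+(18v+12)N^{5/6}.$$

Take $\mu_{x,\tilde x}:=\mathbf R(\cdot\mid\mathcal G)$. Then $\mu^k_{x,\tilde x}\le2\mathbf R^k$, and $\mu^k_{x,\tilde x}$ is carried by the prefixes that obey these two bounds. Finally, $(18v+12)N^{5/6}+\log2\le\Lambda_N$. □

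*Proof of Theorem 2.* (i) Write $\Lambda:=\Lambda_N$ and $g:=\max\{v,\ell\}$. Restrict the law of a confused pair to $\mathcal P$, without normalising, and draw $\mathbf a\sim\mu_{x,\tilde x}$. Call the resulting measure $\nu$. The pair is exchangeable and $\mathcal P$ contains it in at least one order, so (F2) gives

$$\mathsf{err}_\Delta\le\int\|x_\Delta-\tilde x_\Delta\|^2d\nu,\qquad\int\|x_{\setminus\Delta}-\tilde x_{\setminus\Delta}\|^2d\nu\le2\,\mathsf{err}_{\setminus\Delta}. \tag{10}$$

By Lemma 2, for every $f\ge0$ and $k\le N$,

$$\int f(x,a_{<k})\,d\nu\le e^{uk+\Lambda}\,\mathbb Ef(x_0,a_{<k}),\qquad\int f(\tilde x,a_{<k})\,d\nu\le e^{vk+\Lambda}\,\mathbb Ef(x_0,a_{<k}). \tag{11}$$

*The latents stay close.* Run both states with the actions $\mathbf a$, encode the two trajectories, and put $d_k:=\|z_k-\tilde z_k\|_{L^2(\nu)}$. Then $d_0=0$. The residual $z_{k+1}-\mathsf{pred}(z_k,a_k)$ depends on the initial state and the first $k+1$ actions. Equation (11) and stationarity therefore give

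$$d_{k+1}\le L\,d_k+2e^{(v(k+1)+\Lambda)/2}\sqrt{\varepsilon_{\rm p}}.$$

Unrolling the recursion, we find

$$d_k\le2\sqrt{\varepsilon_{\rm p}}\sum_{i=1}^ke^{(vi+\ell(k-i)+\Lambda)/2}\le2Ne^{(gN+\Lambda)/2}\sqrt{\varepsilon_{\rm p}}.$$

*The targets stay close.* In the same way, $\|\tau_k-\tilde\tau_k\|_{L^2(\nu)}\le L_\psi d_k+2e^{(vN+\Lambda)/2}\sqrt{\varepsilon_{\rm aux}}$ for $k<N$. Squaring and summing gives

$$\int\|\boldsymbol\tau(x,\mathbf a)-\boldsymbol\tau(\tilde x,\mathbf a)\|^2d\nu\le8Ne^{gN+\Lambda}\big(\varepsilon_{\rm aux}+N^2L_\psi^2\varepsilon_{\rm p}\big). \tag{12}$$

*The objects are close.* Let $E$ be the event that Equation (2) holds. Under strong observability, $E^c$ implies $(x,\mathbf a)\notin\mathcal S$. Under plain observability, it implies that at least one of the two segments lies outside $\mathcal S$. In both cases Equation (11) gives $\nu(E^c)\le2e^{wN+\Lambda}\delta$.

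Split the first integral of Equation (10) over $E$ and $E^c$. On $E$, square Equation (2) and use Equations (10) and (12), which gives the first two terms of Equation (4). On $E^c$, (F3) gives the third.

(ii) If $c\le w$, the claim follows from $\mathsf{err}_\Delta\le B^2$. Otherwise part (i) gives

$$\mathsf{err}_\Delta\le e^{o(N)}\big(e^{gN}\varepsilon+e^{-\kappa(c-w)N}\big).$$

Take $N=\lceil\log(1/\varepsilon)/(g+\kappa(c-w))\rceil$. □

### A.D GAUSSIAN EXPLORATION AND PROOF OF COROLLARY 1

*Proof of Equation (1).* The two laws in Assumption 1(iii) are mixtures of $\mathcal N(\bar a,\sigma^2I)$ over intended actions. Draw $\bar a$ and $\bar a'$ independently from the two mixing laws, and let $R_k$ be the resulting mixture of $\mathcal N((1-s)\bar a+s\bar a',\sigma^2I)$. Joint convexity of $\mathrm{KL}$ gives the bounds $Ds^2$ and $D(1-s)^2$. □

*These pairs are the best possible.* Let $P,Q$ be Gaussians of covariance $\sigma^2I$ whose means are $\sigma\sqrt{2D}$ apart. For any $R$, the divergence $\mathrm{KL}(R\|P)$ is at least the squared distance between the means of $R$ and $P$ divided by $2\sigma^2$, and likewise for $Q$. So every $(u,v)\in\mathcal K$ has $\sqrt u+\sqrt v\ge\sqrt D$. It is therefore coordinatewise at least the pair in Equation (1) with $s=\min\{\sqrt{u/D},1/2\}$.

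Since $\theta$ is nonincreasing in both arguments, $\theta^\star$ in Theorem 3 is the maximum of $\theta$ over the pairs in Equation (1). Under plain observability this maximum is attained at $s=1/2$, and it is positive exactly when $c>D/4$.

*Proof of Corollary 1.* Let $\mathcal S$ be the set of segments that contain a contact. If exactly one of two segments lies in $\mathcal S$, their contact indicators differ at some step, so

$$\|\boldsymbol\tau(x,\mathbf a)-\boldsymbol\tau(\tilde x,\mathbf a)\|\ge1\ge\|x_\Delta-\tilde x_\Delta\|/(2B).$$

The world is thus strongly observable at rate $c$, with $\alpha_N$ replaced by $\min\{\alpha_N,1/(2B)\}$. By Theorem 2 with $\kappa=1$, it remains to maximise

$$f(s):=\frac{c-Ds^2}{\max\{\ell,\,D(1-s)^2\}}\qquad\text{over }s\in[0,\tfrac12].$$

For $s\ge(1-\sqrt{\ell/D})_+$ the denominator is $\ell$ and $f$ decreases. For smaller $s$, the derivative of $f$ has the sign of $c-Ds$. This gives the maximiser in Equation (6), at which $f>0$. If $D\le\ell$, the maximiser is $0$ and $f=c/\ell$. If $D>\ell$, it is positive and $f<c/\ell$.

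For optimality, take the world of Appendix B with $p=\infty$, strong observability and the two Gaussians above. Its target contains the contact indicator, and its set $\mathcal S$ consists of the segments with a contact. It therefore satisfies the hypotheses of the corollary, and $\theta^\star=\theta_D$. □

### A.E PROOF OF THEOREM 4

*Proof.* Put $\widehat z_0:=z_0$ and $\widehat z_{k+1}:=\mathsf{pred}(\widehat z_k,a_k)$. Under the data law, $e_k:=\|\widehat z_k-z_k\|_{L^2}$ satisfies $e_{k+1}\le Le_k+\sqrt{\varepsilon_{\rm p}}$. So $e_k\le Ne^{\ell N/2}\sqrt{\varepsilon_{\rm p}}$ for $k\le N$. As $\widehat z_k$ is a function of $(z_0,\mathbf a)$, (F1) gives

$$\mathcal L^{*(N)}\le\sum_{k<N}\big(\sqrt{\varepsilon_{\rm aux}}+L_\psi e_k\big)^2\le2N\big(\varepsilon_{\rm aux}+N^2L_\psi^2e^{\ell N}\varepsilon_{\rm p}\big). \tag{13}$$

Given $x_0$, let $\Pi^{(k)}$ draw the first $k$ actions from the policy and each later action $a_i$ from $\widehat\pi(\cdot\mid\widehat z_i)$. Then $\Pi^{(N)}=\Pi_{x_0}$, while $\Pi^{(0)}$ depends on $x_0$ only through $z_0$. Consecutive laws differ in one kernel, so

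$$H^2(\Pi^{(k)},\Pi^{(k+1)})=\mathbb E\big[H^2\big(\pi(\cdot\mid x_k),\widehat\pi(\cdot\mid\widehat z_k)\big)\,\big|\,x_0\big].$$

The triangle inequalities for $H$ and for $L^2$ give

$$\mathbb E\,H^2(\Pi_{x_0},\Pi^{(0)})\le\Big(\sum_{k<N}\big(\sqrt{\varepsilon_{\rm act}}+L_\pi e_k\big)\Big)^2\le2N^2\big(\varepsilon_{\rm act}+N^2L_\pi^2e^{\ell N}\varepsilon_{\rm p}\big). \tag{14}$$

The two states of a confused pair share the same $\Pi^{(0)}$. Since $1-\mathrm{BC}^2\le H^2$, Lemma 1 and (F2) give

$$\mathsf{err}_\Delta-\mathcal V(x_{\Delta,0}\mid z_0,\mathbf a)\le2B^2\,\mathbb E\,H^2(\Pi_x,\Pi_{\tilde x})\le8B^2\,\mathbb E\,H^2(\Pi_{x_0},\Pi^{(0)}).$$

Equations (9), (13) and (14) now yield Equation (7). The rate follows by taking $N=\lceil\log(1/(\varepsilon+\varepsilon_{\rm act}))/(c+\ell)\rceil$. For optimality, apply Theorem 3 with $p=\infty$ and $P=Q$. There $\theta^\star=c/(c+\ell)$, and the constant head $\widehat\pi\equiv P$ has $\varepsilon_{\rm act}=0$. □

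## B AN EXPLICIT FAMILY: PROOF OF THEOREM 3

The object is a sign that selects the action law, and the remaining coordinates accumulate the log-likelihood ratio of the actions. Contact occurs when this ratio reveals the sign, or when a deadline is reached. The encoder forgets the sign once per cycle. Put

$$\rho:=\sup_{(u,v)\in\mathcal K}\frac{(c-w)_+}{\max\{v,\ell\}}\le\frac c\ell,\qquad\text{so that}\qquad\theta^\star=\frac{\kappa\rho}{1+\kappa\rho}.$$

The constants $C,C_0,C_1$ below do not depend on the indices $K$, $J$ and $N$.

### B.A A SEQUENTIAL TEST

Let $Y:=\log(dP/dQ)\in[-\infty,\infty]$, defined through densities with respect to $P+Q$. For an integer $K\ge1$, define the *score* of an action by

$$\zeta_K(a):=\begin{cases}(\lfloor KY(a)\rfloor,0,0)&\text{if }|Y(a)|\le\ell K,\\ (0,1,0)&\text{if }Y(a)>\ell K,\\ (0,0,1)&\text{if }Y(a)<-\ell K.\end{cases}$$

A *label* is a triple $\lambda=(K,j,s)$, where $0\le j\le K$ and $s\in\mathbb Z^3$ is a sum of $j$ scores. For given $(K,j)$ there are at most $CK^5$ values of $s$, each of norm at most $CK^3$.

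Let $P_\lambda$ and $Q_\lambda$ be the probabilities that $j$ independent actions from $P$, respectively $Q$, have total score $s$. Call $\lambda$ a *contact label* if $j=K$ or $\min\{P_\lambda,Q_\lambda\}\le Ke^{-\ell K}$, and *free* otherwise. The *guess* $\widehat\omega(\lambda)$ is $+1$ if $P_\lambda\ge Q_\lambda$ and $-1$ otherwise. Finally, let $W_\lambda:=\max\{P_\lambda,Q_\lambda\}$ for strong observability and $W_\lambda:=\min\{P_\lambda,Q_\lambda\}$ for plain observability.

> **Lemma 3: Late free labels are rare**
>
> Every free label $\lambda=(K,j,s)$ satisfies $W_\lambda\le e^{1+\rho(\ell K+1)-cj}$.

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. We have $Q(Y>\ell K)\le e^{-\ell K}$ and $P(Y<-\ell K)\le e^{-\ell K}$. By a union bound, a free label has $s_2=s_3=0$.

Let $A$ be the set of action sequences of length $j$ with total score $s$. On $A$ we have $s_1/K\le\sum_iY(a_i)\le s_1/K+1$, and hence $P_\lambda\ge e^{s_1/K}Q_\lambda$. Put $\mu:=P^{\otimes j}(\cdot\mid A)$. On $A$, its density is $1/P_\lambda$ with respect to $P^{\otimes j}$ and at most $e/Q_\lambda$ with respect to $Q^{\otimes j}$.

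As in Csiszár (1984), let $R$ be the average of the $j$ marginals of $\mu$. Divergence from a product law is superadditive over marginals and convex, so

$$j\,\mathrm{KL}(R\|P)\le\mathrm{KL}(\mu\|P^{\otimes j})=-\log P_\lambda,\qquad j\,\mathrm{KL}(R\|Q)\le\mathrm{KL}(\mu\|Q^{\otimes j})\le1-\log Q_\lambda.$$

Let $(u,v)\in\mathcal K$ be the pair given by this $R$. Then $\max\{P_\lambda,Q_\lambda\}\le e^{1-ju}$ and $\min\{P_\lambda,Q_\lambda\}\le e^{1-jv}$. As $\lambda$ is free, the second bound gives $jv\le\ell K+1$. Also $j\ell\le\ell K$, so $j\max\{v,\ell\}\le\ell K+1$. Therefore

$$W_\lambda\,e^{cj}\le e^{1+(c-w)j}\le e^{1+\rho(\ell K+1)}.\qquad\square$$

### B.B THE WORLD

**States and dynamics.** For $K\ge1$ put

$$\gamma_K:=\eta_0\,e^{-\rho\ell K-\sqrt K},\qquad r_K:=e^{\rho\ell K/p},$$

where $\eta_0>0$ is small, and let $r_0:=1$. A state of *block* $K\ge1$ consists of a sign $\omega\in\{\pm1\}$, a label $\lambda=(K,j,s)$ and $\xi=0\in\mathbb R^7$. A state of block $0$ has $\omega=+1$, the zero label, which counts as a contact label, and $\xi\in\mathbb B$. Here $\mathbb B\subset\mathbb R^7$ is a centred ball of standard Gaussian mass at least $1-\eta/2$. In coordinates,

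$$x_\Delta:=r_K\omega,\qquad x_{\setminus\Delta}:=(r_K\lambda,\xi),\qquad\tau:=(1,x_\Delta)\,\mathbf 1\{\lambda\text{ is a contact label}\}.$$

The policy draws a fresh action from $P$ if $\omega=+1$ and from $Q$ if $\omega=-1$. Block $0$ is static. In block $K\ge1$ the sign is fixed, and the label moves to $(K,j+1,s+\zeta_K(a))$ if $j<K$ and to $(K,0,0)$ if $j=K$.

**Stationarity and exploration.** In block $K\ge1$, give the states $(+1,\lambda)$ and $(-1,\lambda)$ the probabilities

$$\frac{\gamma_KP_\lambda}{2(K+1)}\qquad\text{and}\qquad\frac{\gamma_KQ_\lambda}{2(K+1)}.$$

Give block $0$ the remaining mass, with $\xi$ standard Gaussian conditioned on $\mathbb B$. This law is stationary. Since $\gamma_Kr_K^2\le\eta_0e^{-\sqrt K}$, any quantity bounded by $r_K$ times a polynomial in $K$ is square integrable. For small $\eta_0$ we have $\sum_{K\ge1}\gamma_K\le\eta/2$ and $\|x_\Delta\|_{L^p}\le2$.

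Let $(u,v)\in\mathcal K$ arise from the law $R$. For two states of the same sign, take $R_k$ to be their common action law. For two states of opposite signs, take $R_k=R$ and put first a state whose action law gives the divergence $u$. Signs never change, so Assumption 1(iii) holds.

**Observability.** In the strong case, let $\mathcal S$ consist of the segments that contain a contact. In the plain case, add the segments whose last state has $\omega=\widehat\omega(\lambda)$. We check Equation (2), with $\alpha=1$ and $\beta=2$, for initial states in blocks $K\le K'$.

- If the labels differ, then $\|x_{\setminus\Delta}-\tilde x_{\setminus\Delta}\|\ge r_{K'}$, because labels are integer vectors and $r_{K'}K'-r_KK\ge r_{K'}$ for $K<K'$. On the other hand, $|x_\Delta-\tilde x_\Delta|\le2r_{K'}$.
- If the labels agree, they agree at all times under the same actions. If one segment contains a contact, both do at the same step, and there the targets differ by $|x_\Delta-\tilde x_\Delta|$.
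- If the labels agree, there is no contact and both segments lie in $\mathcal S$, then both signs equal the same guess. Hence $x_\Delta=\tilde x_\Delta$.

A segment without contact never visits $j=K$, so it ends in a free label with $j\ge N-1$. Stationarity and Lemma 3 give

$$\mathbb P\big((x_0,\mathbf a)\notin\mathcal S\big)\le\sum_{K\ge1}\frac{\gamma_K}{K+1}\sum_{\substack{\lambda=(K,j,s)\text{ free}\\ j\ge N-1}}W_\lambda\le C\eta_0\,e^{-cN}\sum_{K\ge1}K^5e^{-\sqrt K}.$$

Here $C$ does not depend on $\eta_0$, so for small $\eta_0$ the bound is at most $e^{-cN}$ for every $N$. This proves part (i).

### B.C THE LEARNER

**The latent space.** For a label $\lambda=(K,j,s)$ with $K\ge1$ and for $y\in[-1,1]$, put

$$\mathsf{code}(\lambda,y):=r_K\Big(M_2K^5,\ M_1K^4\cos\tfrac{2\pi j}{K+1},\ M_1K^4\sin\tfrac{2\pi j}{K+1},\ s,\ y\Big)\in\mathbb R^7.$$

The constants $M_1,M_2\ge1$ are chosen below. Let $\mathcal Z$ be the union of $\mathbb B$ and all codes, and fix an integer $J\ge1$.

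- The *encoder* outputs $\xi$ in block $0$ and $\mathsf{code}(\lambda,\omega)$ in each block $K\notin\{0,J\}$. In block $J$ it outputs $\mathsf{code}(\lambda,y)$, with $y=0$ if $j=0$ and $y=\omega L^{j-J}$ if $j\ge1$.
- The *predictor* is the identity on $\mathbb B$, and on codes it updates the label exactly. It keeps $y$ if $K\ne J$. In block $J$ it sends $y$ to $Ly$, clipped to $[-1,1]$, if $j<J$, and to $0$ if $j=J$.
- The *head* outputs $(1,1)$ on $\mathbb B$ and $(0,0)$ on free labels. It outputs $(1,r_J\widehat\omega(\lambda))$ on the contact labels of block $J$ with $j<J$, and $(1,r_Ky)$ on all other contact labels.

**Lipschitz constants.** Fix an action and two points of $\mathcal Z$.

*Same block and same $j$.* The predictor translates or resets $s$, and it acts on $y$ with Lipschitz constant at most $L$. On $\mathbb B$ it is the identity.

*Same block and different $j$.* The two circular coordinates are at distance $d\ge2M_1r_KK^3$, and the predictor rotates them, which preserves $d$. The last four coordinates of any code have norm at most $C_0r_KK^3$. The outputs are therefore at distance at most $(1+C_0/M_1)\,d$. We choose $M_1\ge C_0/(L-1)$.

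*Blocks $K<K'$.* The predictor maps each block into itself. Block $K$ lies within $C_1r_K(K+1)^4$ of its centre $(M_2r_KK^5,0,\dots,0)$, where $C_1$ does not depend on $M_2$. The two centres are at distance at least $M_2r_{K'}K'^4$, and the two radii sum to at most $32C_1r_{K'}K'^4$. Distances thus grow by a factor of at most $(M_2+32C_1)/(M_2-32C_1)$. We choose $M_2\ge32C_1+1$ so large that this factor is at most $L$.

Hence the predictor is $L$-Lipschitz. Points with different labels, in blocks $K\le K'$, are at distance at least $r_{K'}$, and their head outputs differ by at most $2r_{K'}$. On a fixed label the head is $1$-Lipschitz. So $L_\psi=2$. For each action, Kirszbraun's theorem extends both maps to $\mathbb R^7$ with the same constants.

**Losses.** The latent determines $\lambda$ and $\xi$, so $\mathsf{err}_{\setminus\Delta}=0$. Its law is within total variation $\eta/2+\sum_{K\ge1}\gamma_K\le\eta$ of $\mathcal N(0,I_7)$. It determines the sign except at the label $(J,0,0)$, where the sign is uniform. Thus

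$$\mathsf{err}_\Delta=\frac{\gamma_Jr_J^2}{J+1}=e^{-\kappa\rho\ell J-o(J)}. \tag{15}$$

The predictor errs only on leaving that label, and then by $r_JL^{1-J}$. The head errs only on contact labels of block $J$ with $j<J$ and a wrong guess, and then by $2r_J$. Each such label has $\min\{P_\lambda,Q_\lambda\}\le Je^{-\ell J}$. Consequently,

$$\varepsilon_{\rm p}+\varepsilon_{\rm aux}\le\gamma_Jr_J^2\,e^{-\ell J}\big(L^2+CJ^6\big)\le C'e^{-(1+\kappa\rho)\ell J},$$

with $C'$ independent of $J$. Given $\varepsilon$, take the least $J$ for which the right-hand side is at most $\varepsilon$. Then $J=\log(1/\varepsilon)/((1+\kappa\rho)\ell)+O(1)$, and Equation (15) gives $\mathsf{err}_\Delta=\varepsilon^{\theta^\star+o(1)}$. This proves part (ii).

**Every pair $(u,v)$ occurs.** Take three distinct actions. Let $P$ give mass $e^{-u}$ to the first and the rest to the second. Let $Q$ give mass $e^{-v}$ to the first and the rest to the third. The only law $R$ with both divergences finite is the point mass at the first action. So $\mathcal K=\{(u,v)\}$ and $\theta^\star=\theta(u,v)$. □
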